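# A Sard Theorem for Second-Order Multiplier Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton-type multiplier iteration for minimizing $f$ over $R^n$ subject to $m<n$ constraints $h(x)=b$, with the Hessian regularized by a power of the constraint violation. We assume that a quadratic penalty function is coercive and that the augmented Lagrangian is minimized globally, up to a stated tolerance. We do not assume convexity, a constraint qualification, second-order sufficiency, or isolated solutions. If $f,h$ are $C^k$ with $k\ge\max\{3,n-m+1\}$, then, for almost every feasible $b$, the multipliers converge superlinearly from any given starting vector when the penalty parameter is fixed at a large enough value. For $n-m\ge2$, this smoothness requirement, which is that of Sard's theorem, is sharp for the iteration even when $h$ is linear. If $k\ge6(n-m)+5$ and a smaller regularization is used, the classical quadratic error estimate holds for almost every feasible $b$.

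**Key Words.** Multiplier methods, Newton's method, degenerate problems, superlinear convergence, Sard's theorem.

## 1. Problem Formulation and Main Results

We study the problems

$$\text{minimize } f(x),\qquad\text{subject to } h(x)=b,\quad x\in X,\tag{1}$$

indexed by $b\in R^m$, where $f:R^n\to R$, $h:R^n\to R^m$, and $m<n$. The optimal value is denoted by $p(b)$.

**Assumption 1.1.** The functions $f,h$ are of class $C^k$, and $X$ is closed. For some $\bar c\ge0$, all the sets $\{x\in X\mid f(x)+\bar c|h(x)|^2\le a\}$ are compact.

We call $b$ *admissible* if (1) is feasible and all its solutions are interior points of $X$. When $X=R^n$, every feasible $b$ is admissible. A closed ball $X$ serves to single out a strict local minimizer. Inequality constraints can be included through squared slack variables, which leave $n-m$ unchanged.

We write $|\cdot|$ for the Euclidean and operator norms, a prime for the transpose, and $A[z]$ for $z'Az$. The columns of $\nabla h(x)$ are the constraint gradients. Let

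$$L_c(x,y)=f(x)+y'(h(x)-b)+\tfrac12c|h(x)-b|^2,\qquad q_c(y)=\inf_{x\in X}L_c(x,y).\tag{2}$$

Derivatives of $L_c$ are taken in $x$. Given $(x,y,c)$ and an exponent $\theta>0$, put

$$v=h(x)-b,\quad r=|v|,\quad N=\nabla h(x),\quad \mu=r^\theta,\quad B=\nabla^2L_c(x,y)+\mu I.\tag{3}$$

The first-order and second-order multiplier updates are

$$\tilde y=y+cv,\qquad \hat y=y+(N'B^{-1}N)^{-1}\big(v-N'B^{-1}\nabla L_c(x,y)\big),\tag{4}$$

with $\hat y=y$ if $r=0$. The point $x\in X$ is an approximate minimizer of $L_c(\cdot,y)$, in the sense that, for a fixed $\gamma\ge0$,

$$\max\big\{L_c(x,y)-q_c(y),\ |\nabla L_c(x,y)|,\ -\lambda_{\min}(\nabla^2L_c(x,y))\big\}\le\gamma\min\{1,r^4\}.\tag{5}$$

With $\mu=0$, the update $\hat y$ is the Newton-type iteration studied by Buys (Ref. 1), Tapia (Ref. 2), and Bertsekas (Ref. 3). Under linear independence of the constraint gradients and second-order sufficiency, Bertsekas proved that

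$$|\hat y-y^*|=O(|y-y^*|^2/c^2)$$

uniformly for $y$ in a bounded set, where $y^*$ is the Lagrange multiplier. The extensions to inequality and conic constraints in Refs. 4–5 retain nondegeneracy and a strong form of second-order sufficiency. For the first-order update, the constraint qualification has been removed under second-order sufficiency (Ref. 6) or noncriticality (Ref. 7), with a linear rate for fixed $c$. Regularized Newton methods tolerate nonisolated solutions when an error bound holds; see Ref. 8 for recent results.

By Sard's theorem, linear independence holds for almost every $b$ if $h$ is smooth enough. Second-order sufficiency is generic when a linear term is also added to $f$ (Ref. 9; see Ref. 10 for semialgebraic problems). If only $b$ varies, however, it may fail for every $b$. This happens when a continuous symmetry moves the solutions, as in the factored form of a semidefinite program. It also happens for

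$$f(s,t)=\varphi(s-t)+t^2,\qquad h(s,t)=t,\qquad \varphi(t)=t^2\exp(-1/t^2),$$

where even Hölder error bounds fail. In such cases $\nabla^2L_c$ is singular at the solutions, and the usual implicit function argument is unavailable. We show that the conclusions about the multipliers nevertheless survive for almost every $b$.

**Proposition 1.1.** Let Assumption 1.1 hold with $k\ge\max\{3,n-m+1\}$. For almost every admissible $b$, there exist a vector $y^*$ and a symmetric matrix $H$ with the following properties.

(a) The optimal value has the expansion

$$p(b+v)=p(b)-y^{*\prime}v+\tfrac12H[v]+o(|v|^2).\tag{6}$$

Every solution $x^*$ of (1) satisfies $\nabla L_0(x^*,y^*)=0$ and

$$H[v]=\min\{\nabla^2L_0(x^*,y^*)[z]\mid \nabla h(x^*)'z=v\},\qquad v\in R^m.\tag{7}$$

(b) Let $\gamma\ge0$ and $0<\theta<1/2$. There exist positive scalars $c^*,\epsilon,M$ and a finite nondecreasing function $\omega$ on $[0,\epsilon]$, with $\omega(t)\to0$ as $t\to0$, such that the following holds whenever

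$$c\ge c^*,\qquad |y-y^*|\le\epsilon c.$$

Minimizers of $L_c(\cdot,y)$ over $X$ exist and satisfy (5). For every $x\in X$ satisfying (5), the vector $\hat y$ is well defined, and

$$|h(x)-b|+|f(x)-p(b)|+|\tilde y-y^*|\le M|y-y^*|/c,\tag{8}$$

$$|\hat y-y^*|\le\omega(|y-y^*|/c)\,|y-y^*|/c.\tag{9}$$

Additional smoothness restores the full estimate of Ref. 3.

**Proposition 1.2.** Let Assumption 1.1 hold with $k\ge6(n-m)+5$, and let $\theta=3$. For all admissible $b$ outside a set of Hausdorff dimension at most

$$\kappa=m-1+\frac{6(n-m)+3}{k-1}<m,$$

the solutions of (1) have a common Lagrange multiplier $y^*$. Moreover, for each $\gamma\ge0$, the conclusions of Proposition 1.1(b) hold, with (9) strengthened, for some scalar $\hat M$, to

$$|\hat y-y^*|\le\hat M|y-y^*|^2/c^2.\tag{10}$$

For $C^\infty$ data, the exceptional set therefore has dimension at most $m-1$. This value is attained. If $x=(\xi,u)$, $h=u$, and $f=(\xi^2-1)^2+\xi u_1+|u|^2$, then every $b$ with $b_1=0$ gives two solutions with different multipliers.

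The next result shows that the smoothness in Proposition 1.1 cannot be reduced, even when linear independence is automatic.

**Proposition 1.3.** Let $n-m\ge2$ and $0<\tau<1$. There is a problem with $X=R^n$, with $h$ linear and surjective, and with $f$ coercive and locally of Hölder class $C^{n-m,\tau}$, for which the following holds on a nonempty open set of vectors $b$. The solutions have a common multiplier $y^*$, and (6) holds, but (7) fails. For every $c>0$, every choice of $\mu>0$, and all $y$ near $y^*$ on a certain line through $y^*$, exact minimization gives

$$\hat y-y^*=-(2+\mu)(y-y^*)/c.\tag{11}$$

To obtain convergence from these estimates, take any $y_0$, and let $y_{i+1}$ be the vector $\hat y$ computed from a triple $(x_i,y_i,c_i)$ satisfying (5). If

$$c_i\ge\max\{c^*,\ |y_0-y^*|/\epsilon,\ 2\omega(\epsilon)\},$$

then (9) shows that each iteration at least halves the error. Thus $y_i\to y^*$, Q-superlinearly under Proposition 1.1 and Q-quadratically under Proposition 1.2, even with constant $c_i$. By (8), the constraint violation and the error in the objective are $O(|y_i-y^*|)$, and every limit point of $\{x_i\}$ solves (1).

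The results have limitations. They do not apply to a prescribed $b$, the constants depend on $b$, and no rate is asserted for $x_i$. The test (5) is more demanding than that of Ref. 3, and it is global over $X$. We have not determined the least $k$ for which (10) holds almost everywhere.

The proofs use Yomdin's method of replacing smooth data by Taylor polynomials on small cubes and applying semialgebraic bounds (Refs. 11–12). He also applied it to maxima of smooth families, and we claim no novelty for expansions of $p$ as such. What we need, and have not found in the literature, is that the derivatives of the data at *every* nearby approximate minimizer reproduce the curvature of $p$. The example for Proposition 1.3 is modeled on Whitney's (Ref. 13).

## 2. Local Coordinates and a Basic Estimate

Put $d=n-m$. The letter $C$ denotes constants that are independent of $(x,y,c)$ and of the mesh sizes used below.

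The critical values of $h$ have zero Hausdorff measure in dimension $m-1+(d+1)/k$ (Ref. 14, Theorem 3.4.3). They may therefore be discarded in both Propositions 1.1 and 1.2.

**Lemma 2.1.** Let $b_0$ be an admissible regular value of $h$. There exist a closed cube $U$ centered at $b_0$, of side at most one, a finite union $K\subset R^d$ of disjoint closed unit cubes, a scalar $\epsilon_0>0$, and a $C^k$ map $\Phi$ from a neighborhood of $K\times U$ into the interior of $X$, such that:

(a) The Jacobian of $\Phi$ is nonsingular, and $h(\Phi(\xi,u))=u$.

(b) Every $x\in X$ with $h(x)\in U$ and $f(x)\le p(h(x))+\epsilon_0$ lies in $\Phi(K\times U)$.

**Proof.** The solution set for $b_0$ is compact. Around each of its points, the implicit function theorem gives a chart with property (a). After rescaling $\xi$, we may take the chart to be defined near the product of a unit cube and a cube centered at $b_0$. Choose finitely many charts such that the images of the interiors of these products cover the solution set, and let $O$ be the union of those images. Translate the unit cubes apart to obtain $K$ and $\Phi$.

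The charts show that $p$ is upper semicontinuous at $b_0$. If (b) failed for all small $U$ and $\epsilon_0$, there would be points $x_i\in X\setminus O$ with $h(x_i)\to b_0$ and $\limsup f(x_i)\le p(b_0)$. By Assumption 1.1, they would have a limit point, which would be a solution outside $O$. □

The interiors of countably many such cubes cover the admissible regular values. Hence we may fix $U$ and consider only $b$ in its interior. Set $F=f\circ\Phi$, and denote partial derivatives by subscripts. We have $F(\xi,u)\ge p(u)$ throughout the domain of $\Phi$, and

$$p(u)=\min_{\xi\in K}F(\xi,u),\qquad u\in U.\tag{12}$$

In particular, $F_\xi=0$ at each minimizer in (12). Also, $p$ is Lipschitz and $p-C|u|^2$ is concave on $U$. By Alexandrov's theorem (Ref. 15, Section 6.4), an expansion (6) exists for almost every $b\in U$.

For the rest of this section, assume that (6) holds at $b$. Define

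$$P(u)=p(b)-y^{*\prime}(u-b)+\tfrac12H[u-b],\qquad G(\xi,u)=F(\xi,u)-P(u).$$

Then $G\ge o(|u-b|^2)$. At a minimizer $\xi$ of $F(\cdot,b)$ we have $G(\xi,b)=0$, and consequently

$$\nabla G(\xi,b)=0,\qquad\nabla^2G(\xi,b)\succeq0.\tag{13}$$

Let $x=\Phi(\xi,u)$, and let $J$ be the Jacobian of $\Phi$, so that $N'J=(0\ \ I)$. Differentiating the identity $F+\lambda'(u-b)=L_0(\Phi,\lambda)$ gives, for every $\lambda\in R^m$,

$$\nabla F+(0,\lambda)=J'\nabla L_0(x,\lambda),\qquad|\nabla^2F-J'\nabla^2L_0(x,\lambda)J|\le C|\nabla L_0(x,\lambda)|.\tag{14}$$

By (13) and (14), $y^*$ is the Lagrange multiplier at every solution of (1).

Since $p(u)\ge-C-\bar c|u|^2$ everywhere, (6) yields a scalar $c_0\ge0$ such that

$$p(b+v)\ge p(b)-y^{*\prime}v-\tfrac12c_0|v|^2\qquad\text{for all }v.$$

Suppose that $x\in X$ satisfies the bound on $L_c-q_c$ in (5). Comparison with solutions for the right-hand sides $b+v$ and $b$ gives

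$$f(x)\le p(b+v)+\gamma r^4,\qquad p(b+v)+y'v+\tfrac12cr^2\le p(b)+\gamma r^2.$$

It follows that, for $c\ge c^*=2c_0+4\gamma+2\bar c+1$,

$$r\le4|y-y^*|/c.\tag{15}$$

Thus we can make $r$ as small as we wish by the choice of $\epsilon$. Then $|f(x)-p(b)|\le Cr$, and Lemma 2.1 gives $x=\Phi(\xi,u)$ with $\xi\in K$ and $u=b+v$. Exact minimizers of $L_c(\cdot,y)$ exist because $c>2\bar c$. They are interior to $X$ by what was just shown, and so they satisfy (5).

Now let $x$ satisfy (5). If $r=0$, then $x$ is a solution, $y=y^*$, and there is nothing to prove. Let $r>0$ be small, and put

$$g=\nabla L_c(x,y)=\nabla L_0(x,\tilde y),\qquad W=\nabla^2L_0(x,\tilde y)=\nabla^2L_c(x,y)-cNN'.$$

From (5) and (14), we obtain at $(\xi,u)$

$$0\le F-p\le\gamma r^4,\qquad|F_\xi|+|F_u+\tilde y|\le Cr^4,\qquad F_{\xi\xi}\succeq-Cr^4I.\tag{16}$$

For $\theta\le3$, the matrix $B$ is positive definite and $N$ has full rank, so $\hat y$ is well defined. It remains to bound the multiplier errors in terms of $r$.

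**Lemma 2.2.** Let $0<\theta\le3$. There is $\nu>0$, independent of $(x,y,c)$, with the following property. Let (5) hold with $0<r\le\nu$. Suppose that a scalar $\eta\ge\max\{r,\mu\}$ and a $d\times m$ matrix $T$ satisfy, at $(\xi,u)$ and for all $\alpha\in R^d$, $\beta\in R^m$,

$$|G_u|\le\eta r,\tag{17}$$

$$\nabla^2G[\alpha,\beta]\ge-\nu\mu|\alpha|^2-\eta|\beta|^2,\tag{18}$$

$$\nabla^2G[T\beta,\beta]+\mu|T\beta|^2\le\eta|\beta|^2.\tag{19}$$

Here $\nabla^2G[\alpha,\beta]$ is the quadratic form evaluated at the vector $(\alpha,\beta)$. Then

$$|\tilde y-y^*+Hv|+|\hat y-y^*|\le C\eta r.$$

**Proof.** Since $F_u=-y^*+Hv+G_u$, the bound on the first term follows from (16) and (17).

We eliminate $c$ as in Lemma 2.1 of Ref. 3. By (4), the vector $s=-B^{-1}(g+N(\hat y-y))$ satisfies

$$N's=-v,\qquad(W+\mu I)s+N(\hat y-\tilde y)=-g.$$

Write $s=J\zeta$, so that the last $m$ components of $\zeta$ form the vector $-v$. Define

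$$\Omega=J'(W+\mu I)J-\operatorname{diag}(0,H-\eta I),\qquad e=\hat y-\tilde y-(H-\eta I)v.$$

Then

$$\Omega\zeta+(0,e)=-J'g.\tag{20}$$

By (14),

$$\Omega=\nabla^2G+\operatorname{diag}(0,\eta I)+\mu J'J+O(r^4).$$

The matrices $J$ and $J^{-1}$ are uniformly bounded, and $\mu\ge r^3$. Hence (18) implies that $\Omega\succeq(\mu/C)I$ if $\nu$ is small.

Let $R$ be the matrix of the map $\beta\mapsto(T\beta,\beta)$. For $\nu\le1/2$, (18) and (19) give $\mu|T|^2\le4\eta$. Therefore

$$\mu|R|^2\le5\eta,\qquad|R'\Omega R|\le C\eta.$$

Multiplying (20) by $\zeta'$ and using $|g|\le\gamma r^4$, we find

$$\Omega[\zeta]\le r|e|+Cr^{5/2}\Omega[\zeta]^{1/2},\qquad\text{so}\qquad\Omega[\zeta]\le2r|e|+Cr^5.$$

Multiplying (20) by $R'$ and applying the Cauchy–Schwarz inequality for $\Omega$, we find

$$|e|\le|R'\Omega R|^{1/2}\Omega[\zeta]^{1/2}+C|R||g|\le C\eta^{1/2}(r|e|+r^5)^{1/2}.$$

Since $\eta\ge r$, this gives $|e|\le C\eta r$. Finally,

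$$\hat y-y^*=(\tilde y-y^*+Hv)-\eta v+e.\qquad\square$$

## 3. Proof of Proposition 1.1

A *semialgebraic family* consists of the sets, or maps, obtained by fixing the parameters in a single semialgebraic set, or map. We use the standard facts on such families: closure under first-order definitions, cylindrical cell decomposition, existence of selections, generic smoothness, and uniform finiteness (Ref. 16).

**Lemma 3.1.** For each semialgebraic family of bounded sets, there is an integer $\ell$ such that every member is a union of at most $\ell$ pieces with the following property. Any two points of a piece are joined in it by a continuous path whose first coordinate is monotone. The path consists of at most $\ell$ arcs, on each of which all coordinates are monotone and, except at the endpoints, continuously differentiable.

**Proof.** Take a cylindrical decomposition of the total set, with the parameters listed first. For fixed parameters, each cell is built from a point or an interval by successively taking graphs of continuous functions or bands between two such graphs. Use the relative position in each band as a new coordinate. This maps the cell homeomorphically onto a box and preserves the first coordinate. Pull back the line segments of the box. The resulting paths form a semialgebraic family, so the number of arcs required is uniformly bounded. □

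The following lemma is the second-order counterpart of Sard's theorem.

**Lemma 3.2.** Let $k\ge d+1$. For almost every $b\in U$, the expansion (6) holds, and each minimizer $\xi\in K$ of $F(\cdot,b)$ admits a matrix $T$ such that

$$\nabla^2G(\xi,b)[T\beta,\beta]=0\qquad\text{for all }\beta\in R^m.$$

**Proof.** Let (6) hold at an interior point $b$, and let $\xi$ be a minimizer. By (13), the equation $F_{\xi\xi}T+F_{\xi u}=0$ has a solution $T$. The quadratic form in the lemma then has the matrix

$$F_{uu}+F_{u\xi}T-H\succeq0.$$

It suffices to show that the set of $b$ for which some minimizer gives a positive diagonal entry is null.

*Reduction to a line.* Fix a coordinate $l$, with unit vector $e_l$, rationals $a_1<a_3$, and a positive integer $\Lambda$. Let the subscript $l$ denote differentiation in $u_l$. Let $A$ be the set of $(u,\xi,w)\in U\times K\times R^d$ such that

$$F(\xi,u)=p(u),\quad|w|\le\Lambda,\quad F_{\xi\xi}w+F_{\xi l}=0,\quad F_{ll}+F_{\xi l}'w\ge a_3,\tag{21}$$

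$$u+te_l\in U,\qquad p(u+te_l)\le p(u)+F_lt+\tfrac12a_1t^2\qquad\text{for }|t|\le1/\Lambda.\tag{22}$$

If the $l$th diagonal entry is positive at $b$, then $b$ belongs to the projection of one of these countably many compact sets. Indeed, take $w=Te_l$, choose

$$H_{ll}<a_1<a_3<F_{ll}+F_{\xi l}'w,$$

and take $\Lambda$ large.

By Fubini's theorem, we need only show that the projection of $A$ meets each line parallel to $e_l$ in a null set. We therefore freeze the other coordinates and regard $u$ as a scalar. We may also restrict $u$ to a fixed, sufficiently short interval, of length at most $1/\Lambda$.

Let $(u,\xi,w)$ and $(\bar u,\bar\xi,\bar w)$ belong to $A$, with $u<\bar u$. Adding their two inequalities (22) gives

$$F_u(\bar\xi,\bar u)-F_u(\xi,u)\le a_1(\bar u-u).\tag{23}$$

*Localization.* Divide $K$ into $O(\rho^{-d})$ cubes $Q$ of side $\rho$. Suppose that $\xi$ and $\bar\xi$ lie in the same cube. With $w$ held fixed, the function $F_u+w'F_\xi$ equals $F_u$ at both points. By (21), at $(\xi,u)$ its $\xi$-gradient vanishes and its $u$-derivative is at least $a_3$. Uniform continuity of $\nabla^2F$ and (23) now give

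$$(a_3-a_1)(\bar u-u)\le\epsilon_1(\rho+\bar u-u),$$

where $\epsilon_1$ tends to zero with $\rho$ and the length of the interval. We can thus arrange that $\bar u-u\le\rho$. Consequently, all points of $A$ with $\xi\in Q$ have $u$ in one interval $V$ of length at most $\rho$.

*Polynomial approximation.* Let $\tilde F$ be the Taylor polynomial of $F$ of degree $k$ at a point of $Q\times V$. On $Q\times V$,

$$|\nabla(F-\tilde F)|\le\delta,\qquad|\nabla^2(F-\tilde F)|\le\delta/\rho,$$

where $\delta=o(\rho^{k-1})$ uniformly in $Q$. Put $a_2=(a_1+a_3)/2$. For small $\rho$, the points of $A$ with $\xi\in Q$ belong to the set $\tilde A$ of $(u,\xi,w)\in V\times Q\times R^d$ satisfying

$$|w|\le\Lambda,\quad|\tilde F_\xi|\le\delta,\quad|\tilde F_{\xi\xi}w+\tilde F_{\xi u}|\le(1+\Lambda)\delta/\rho,\quad\tilde F_{uu}+\tilde F_{\xi u}'w\ge a_2.$$

All the sets $\tilde A$ belong to one semialgebraic family.

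Take two points of $A$ in the same piece of $\tilde A$, with $u<\bar u$, and join them by a path from Lemma 3.1. Along it, $u$ is nondecreasing, $\xi$ has total variation at most $C\rho$, and $w$ has total variation at most $C$. The function $\psi=\tilde F_u+w'\tilde F_\xi$ has the differential

$$d\psi=(\tilde F_{\xi u}+\tilde F_{\xi\xi}w)'d\xi+(\tilde F_{uu}+\tilde F_{\xi u}'w)\,du+\tilde F_\xi'\,dw.$$

Hence the change in $\psi$ along the path is at least $a_2(\bar u-u)-C\delta$. At the endpoints, $|\psi-F_u|\le C\delta$. Comparison with (23) gives

$$(a_2-a_1)(\bar u-u)\le C\delta.$$

The projection of $A$ is therefore covered by $O(\rho^{-d})$ intervals of length $C\delta$. Its measure is $o(\rho^{k-1-d})$, and hence zero. □

We now prove the proposition at an interior point $b$ given by Lemma 3.2. At a solution $x^*=\Phi(\xi,b)$, the vectors $z$ with $\nabla h(x^*)'z=v$ are those of the form $J(\alpha,v)$. By (14),

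$$\nabla^2L_0(x^*,y^*)[z]=\nabla^2G[\alpha,v]+H[v].$$

Part (a) follows from (13) and Lemma 3.2.

For part (b), consider any sequence of triples satisfying (5) with $0<r\to0$. We show that (17)–(19) hold along a subsequence with $\eta\to0$. By (6) and (16), there are positive scalars $\eta_0\to0$ such that

$$G(\xi,u)\le\eta_0r^2,\qquad G(\bar\xi,\bar u)\ge-\eta_0r^2\quad\text{whenever }|\bar u-b|\le2r.\tag{24}$$

The second inequality holds throughout the domain of $\Phi$.

Moving $u$ a distance $t=\eta_0^{1/2}r$ in the direction $-G_u$, we get

$$t|G_u|\le2\eta_0r^2+Ct^2.$$

Thus $|G_u|\le C\eta_0^{1/2}r$, which gives (17).

Next, let $(\alpha,\beta)$ be a unit vector. If $|\beta|\ge r^{1/2}$, form the symmetric second difference of $G$ at $(\xi,u)$ in this direction, with step $t=r/|\beta|\le r^{1/2}$. Since $G$ is $C^3$, (24) gives

$$t^2\nabla^2G[\alpha,\beta]\ge-4\eta_0r^2-Ct^3,$$

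and therefore

$$\nabla^2G[\alpha,\beta]\ge-4\eta_0|\beta|^2-Cr^{1/2}.$$

If $|\beta|<r^{1/2}$, the same inequality follows from the last relation in (16). Because $\theta<1/2$, we have $r^{1/2}=o(\mu)$. This gives (18).

Finally, pass to a subsequence along which $\xi\to\xi^*$. By (16), $\xi^*$ minimizes $F(\cdot,b)$. With the matrix $T$ that Lemma 3.2 assigns to $\xi^*$, continuity of $\nabla^2G$ gives (19) with $\eta\to0$.

Since the sequence was arbitrary, Lemma 2.2 shows that

$$|\tilde y-y^*|=O(r),\qquad|\hat y-y^*|=o(r),$$

uniformly over all triples satisfying (5). Together with (15), this proves (8) and (9). □

## 4. Proof of Proposition 1.2

We need a quantitative form of Lemma 3.2 that is valid near $b$ as well as at $b$. Let $S(u,\delta)$ denote the open ball with center $u$ and radius $\delta$. The next lemma is standard. Its derivative bound goes back to Gromov (Ref. 17).

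**Lemma 4.1.** For each semialgebraic family of maps $\phi:D\to R^s$, $D\subset R^m$, there are a constant $C$ and subsets $Z(\phi)$ of the closure of $D$ such that:

(a) For $0<\delta\le\rho$, the part of $Z(\phi)$ in a cube of side at most $\rho$ can be covered by $C(\rho/\delta)^{m-1}$ balls of radius $\delta$.

(b) If $u\in D$ and $S(u,\delta)$ misses $Z(\phi)$, then this ball lies in $D$. On it, $\phi$ is $C^4$ and each component has constant sign (positive, zero, or negative). Moreover,

$$|\nabla^i\phi(u)|\le C_0\delta^{-i}\sup_{S(u,\delta)}|\phi|,\qquad i=1,2,3,\tag{25}$$

where $C_0$ depends only on $m$ and $s$.

**Proof.** Call a point ordinary if it has a neighborhood that either misses $D$, or lies in $D$ and is such that $\phi$ is $C^4$ there, with all partial derivatives of orders $0,\ldots,4$ of constant sign. Let $Z(\phi)$ consist of the remaining points. These sets form a semialgebraic family and have dimension less than $m$. Part (a) is the covering bound for such families (Ref. 12, Chapter 5).

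On a ball of ordinary points, the signs are constant by connectedness. A convex or concave differentiable function $\psi$ on $[-t,t]$ satisfies $|d\psi(0)/dt|\le2\sup|\psi|/t$. Apply this along coordinate lines to the components of $\phi$, then to their first and second partial derivatives, on successively smaller balls. This gives (25). □

*Approximation of the optimal value.* For $j\ge1$, put

$$\rho_j=2^{-j},\qquad\delta_j=\rho_j^{(k-1)/3}\le\rho_j.$$

Divide $K$ into cubes $Q$ of side $\rho_j$, and $U$ into $2^{jm}$ equal cubes $V$. Call $\Delta=Q\times V$ a cell of level $j$ over $V$. Let $F^\Delta$ be the Taylor polynomial of $F$ of degree $k-1$ at the center of $\Delta$, and let

$$p^\Delta(u)=\min_{\xi\in Q}F^\Delta(\xi,u),\qquad u\in V.$$

There is $C_1\ge1$ such that, on $\Delta$,

$$|\nabla^i(F-F^\Delta)|\le C_1\rho_j^{k-i},\qquad i=0,1,2.\tag{26}$$

*Good points.* Let $\Delta=Q\times V$ and $\bar\Delta$ be cells of level $j$ over the same $V$, and omit the index $j$ temporarily. Set $E=F^\Delta-p^{\bar\Delta}$. Let $A$ consist of those $(\xi,u)\in\Delta$ for which $p^{\bar\Delta}$ is defined and $C^2$ near $u$ and

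$$|E|\le3C_1\delta^3,\qquad|E_\xi|\le3C_1\delta^3.\tag{27}$$

Call a point of $A$ *good* if, for some matrix $T$,

$$|E_u|\le C_2\delta^2,\quad|T|\le C_2\rho/\delta,\quad|E_{\xi\xi}T+E_{\xi u}|\le C_2\delta^2,\quad|E_{u\xi}T+E_{uu}|\le C_2\delta.\tag{28}$$

The constant $C_2$ is chosen below. Let $D$ be the set of $u$ over which $A$ has a point that is not good. Select such a point $(\sigma(u),u)$, semialgebraically in $u$ and all the parameters. With $\xi_Q$ the center of $Q$, define three maps on $D$:

$$\sigma(u)-\xi_Q,\qquad\phi_0(u)=E(\sigma(u),u),\qquad\phi_1(u)=E_\xi(\sigma(u),u).\tag{29}$$

We claim that, for suitable $C_2$, a point $u$ cannot belong to $D$ if $S(u,\delta)$ misses the three sets that Lemma 4.1 assigns to these maps.

Suppose that it does belong to $D$, and let $T$ be the Jacobian of $\sigma$ at $u$. By (25) and (27),

$$|T|\le C\rho/\delta,\quad|\nabla^2\sigma|\le C\rho/\delta^2,\quad|\nabla\phi_0|+|\nabla\phi_1|\le C\delta^2,\quad|\nabla^2\phi_0|\le C\delta.$$

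Here $C$ depends only on $C_1,m,d$, and not on $C_2$. The Jacobian of $\phi_1$ is $E_{\xi\xi}T+E_{\xi u}$, and

$$\nabla\phi_0=E_u+T'E_\xi,$$

$$\nabla^2\phi_0=E_{uu}+E_{u\xi}T+T'(E_{\xi\xi}T+E_{\xi u})+\sum_lE_{\xi_l}\nabla^2\sigma_l.$$

These relations imply (28) at $(\sigma(u),u)$ if $C_2$ is large in terms of $C_1,m,d$. This contradicts the selection and proves the claim.

*The exceptional set.* Let $Z_j$ be the union of the sets $Z(\phi)$ for the following maps, as $V$ ranges over the cubes of level $j$:

(i) $p^\Delta$, for each cell $\Delta$ over $V$;

(ii) $p^\Delta-p^{\bar\Delta}$, where $\Delta$ is over $V$, and $\bar\Delta$ is over $V$ or over one of its subcubes of level $j+1$;

(iii) the maps (29), for each ordered pair of cells over $V$, possibly equal.

These $O(\rho_j^{-m-2d})$ maps belong to finitely many semialgebraic families that do not depend on $j$. By Lemma 4.1(a), $Z_j$ is covered by

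$$C\rho_j^{-m-2d}(\rho_j/\delta_j)^{m-1}=C\delta_j^{-\kappa}$$

balls of radius $\delta_j$. Since $\sum_j\delta_j^{s-\kappa}<\infty$ for every $s>\kappa$, the points that lie within $2\delta_j$ of $Z_j$ for infinitely many $j$ form a set of Hausdorff dimension at most $\kappa$. Fix an interior point $b$ of $U$ outside this set.

*Expansion at $b$.* For all large $j$, the ball $S(b,2\delta_j)$ misses $Z_j$. By (i), it lies in one cube $V_j$ of level $j$, and $V_{j+1}\subset V_j$. Choose a cell $\Delta_j$ over $V_j$ that minimizes $p^\Delta(b)$, and write $p_j=p^{\Delta_j}$.

The differences in (ii) have constant sign on the ball, so $p_j=\min_\Delta p^\Delta$ there. By (12) and (26),

$$|p-p_j|\le C_1\rho_j\delta_j^3\qquad\text{on }S(b,2\delta_j).\tag{30}$$

The ratio $\delta_{j+1}/\delta_j$ is constant. Applying (25) to $p_j-p_{j+1}$, we thus obtain

$$|\nabla^i(p_j-p_{j+1})|\le C\rho_j\delta_j^{3-i}\qquad\text{on }S(b,\delta_{j+1}),\quad0\le i\le3.$$

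Summation shows that $\nabla^3p_j$ is bounded on $S(b,\delta_j)$, uniformly in $j$. It also shows that the derivatives of $p_j$ at $b$ of order $i\le2$ converge to those of a quadratic $P$, with error $O(\delta_j^{3-i})$. By Taylor's formula,

$$|\nabla^i(p_j-P)|\le C\delta_j^{3-i}\qquad\text{on }S(b,\delta_j),\quad i=0,1,2.\tag{31}$$

From (30) and (31), $p(u)-P(u)=O(|u-b|^3)$. Hence (6) holds, and all of Section 2 applies.

*The quadratic estimate.* Let $(x,y,c)$ satisfy (5) with $r>0$ small, and write $x=\Phi(\xi,u)$. Choose $j$ with $\delta_{j+1}\le r<\delta_j$. Let $\Delta$ be a cell over $V_j$ containing $(\xi,u)$, and take $\bar\Delta=\Delta_j$.

By (16), (26), and (30), the point $(\xi,u)$ belongs to $A$. Since $S(u,\delta_j)\subset S(b,2\delta_j)$, the claim shows that it is good. In (28), replace $F^\Delta$ by $F$ and $p_j$ by $P$. Using (26), (31), and

$$\rho_j^{k-2}(1+|T|)\le C\rho_j^{k-1}/\delta_j=C\delta_j^2,$$

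we obtain

$$|G_u|\le Cr^2,\qquad|T|\le C/r,\qquad|E_1|\le Cr^2,\qquad|E_2|\le Cr,$$

where $E_1=G_{\xi\xi}T+G_{\xi u}$ and $E_2=G_{u\xi}T+G_{uu}$.

Thus (17) holds with $\eta=Cr$. For $\alpha=T\beta+z$, we have

$$\nabla^2G[\alpha,\beta]=\beta'(T'E_1+E_2)\beta+2z'E_1\beta+F_{\xi\xi}[z].$$

Taking $z=0$ and recalling that $\mu=r^3$ gives (19) with $\eta=Cr$. For general $z$, use (16) and the inequalities

$$2|z'E_1\beta|\le\tfrac14\nu r^3|z|^2+Cr|\beta|^2,\qquad|z|^2\le2|\alpha|^2+Cr^{-2}|\beta|^2.$$

They give (18) with $\eta=Cr$ when $r$ is small.

Lemma 2.2 now yields $|\tilde y-y^*|\le Cr$ and $|\hat y-y^*|\le Cr^2$. With (15), this proves (8) and (10). □

## 5. Proof of Proposition 1.3

First let $m=1$, so that $d=n-1\ge2$. Put

$$\lambda=2^{-d/(d-1+\tau)}<1/2.$$

To each array of digits $a_{lj}\in\{0,1\}$, $1\le l\le d$, $j\ge1$, associate the point $z=(\xi,u)\in R^d\times R$ given by

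$$\xi_l=(1-\lambda)\sum_{j\ge1}a_{lj}\lambda^{j-1},\qquad u=\sum_{j\ge1}\sum_{l=1}^da_{lj}2^{-d(j-1)-l}.$$

These points form a compact set $\Gamma$ whose projection on the $u$-axis is $[0,1]$. If two arrays first differ at level $j$, then

$$|\xi-\bar\xi|\ge(1-2\lambda)\lambda^{j-1},\qquad|u-\bar u|\le2^{-d(j-1)}.$$

Hence

$$|u-\bar u|\le C|z-\bar z|^{d-1+\tau},\qquad z,\bar z\in\Gamma.\tag{32}$$

Assign to $z=(\xi,u)\in\Gamma$ the polynomial $P_z(x)=(x_n-u)^2$. The difference $P_z-P_{\bar z}$ is affine. At $z$, its value is $-(u-\bar u)^2$ and its gradient has norm $2|u-\bar u|$. By (32),

$$|\nabla^i(P_z-P_{\bar z})(z)|\le C|z-\bar z|^{d+\tau-i},\qquad0\le i\le d.$$

These are the compatibility conditions of Whitney's extension theorem (Ref. 18, Chapter VI, Theorem 4). There is therefore a function $f_0$ on $R^n$, with globally $\tau$-Hölder derivatives of order $d$, whose Taylor polynomial of degree $d$ at each $z\in\Gamma$ is $P_z$. Since $P_z\ge0$, expansion at a nearest point of $\Gamma$ gives

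$$f_0(x)\ge-C\operatorname{dist}(x,\Gamma)^{d+\tau}.$$

Let $\chi$ be a regularized distance to $\Gamma$ (Ref. 18, Chapter VI, Theorem 2). It is comparable to $\operatorname{dist}(\cdot,\Gamma)$, is smooth off $\Gamma$, and satisfies $|\nabla^i\chi|\le C_i\chi^{1-i}$. Consequently, $\chi^{d+\tau}$ is locally $C^{d,\tau}$, and its derivatives up to order $d$ vanish on $\Gamma$. For a large constant $a$, the function $f=f_0+a\chi^{d+\tau}$ satisfies

$$f\ge\operatorname{dist}(\cdot,\Gamma)^{d+\tau}\quad\text{on }R^n,$$

$$f=0,\qquad\nabla f=0,\qquad\nabla^2f=\operatorname{diag}(0,2)\quad\text{on }\Gamma.$$

Take $h(\xi,u)=u$ and $0<b<1$. Then $p=0$ near $b$, so $y^*=0$ and $H=0$. The right-hand side of (7), however, equals $2v^2$.

If $b-y/c\in[0,1]$, the minimizers of $L_c(\cdot,y)$ are precisely the points of $\Gamma$ with $u=b-y/c$. At each of them,

$$v=-y/c,\qquad\nabla L_c=0,\qquad N'B^{-1}N=(2+c+\mu)^{-1}.$$

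Substitution in (4) gives (11).

For $m>1$, add variables $u_2,\ldots,u_m$, add $u_2^2+\cdots+u_m^2$ to $f$, and impose $u_l=b_l$. The calculation separates by coordinates. The conclusions hold whenever $0<b_1<1$, on the line where the last $m-1$ components of $y$ equal those of $y^*$. □
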